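# Sharp Conditions for Manifold Dimension Estimation by Quadratic Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic embedding (**QE**) estimator of Bi and Lafaye de Micheaux identifies the dimension $d$ of a manifold as the index at which an $F$-statistic, computed from local principal components, becomes large. This jump has been proved only in an idealized local model with population PCA coordinates. We determine exactly when it occurs for sample PCA on the $K$ nearest neighbors of a noisy data point. Let $n$ be the sample size, $\sigma$ the Gaussian noise level and $h=(K/n)^{1/d}$, with $K\to\infty$ and $K/n\to0$. On every curved manifold of dimension $d\ge2$ with a nonconstant smooth positive density, the jump occurs if and only if three conditions hold: $Kh^2$ is bounded; $K(h^4/\sigma^2+\sigma^4/h^4)\to\infty$; and $\sigma=o(h)$, relaxed to $\sigma=O(h)$ for hypersurfaces. We also find the limit law of the statistics below $d$, obtain a consistent estimator under noise, and prove that the original **QE** algorithm is globally consistent on noiseless real-analytic manifolds of any codimension.

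## 1. Introduction

Many high-dimensional datasets lie close to a manifold of much smaller dimension $d$. Methods that exploit this structure usually need $d$ as an input, so it has to be estimated from the data.

A classical approach inspects the eigenvalues of local covariance matrices. It includes the local PCA estimator (**Local PCA**, [2]) and its curvature-adjusted version (**CA-PCA**, [3]). Guarantees for eigenvalue methods under noise are given by Little, Maggioni and Rosasco [4], by Lim, Oberhauser and Nanda [5] and, for repeated observations, by Choi [6]. Chen, Li and Yao [7] use the spectral gap of the Hessian of the noisy log-density.

Bi and Lafaye de Micheaux [1] proposed a different principle. Their quadratic embedding estimator (**QE**) regresses the $(j+1)$-st local principal component on quadratic polynomials in the first $j$, and computes the $F$-statistic $F_j$. Their main theorem says that $F_j$ is bounded in probability for $j<d$, while $F_d/K$ converges to a positive constant as the neighborhood size $K$ grows. To our knowledge, this is the only guarantee available for **QE**.

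That theorem assumes an exactly quadratic graph, uniform tangent coordinates, noise added after the neighborhood has been selected, and known population principal directions. It does not cover the candidates $j>d$, which the algorithm also tests, and global consistency is left aside in [1]. The eigenvalue results above do not fill these gaps. The statistic $F_j$ depends on third moments and on individual sample eigenvectors inside nearly degenerate eigenspaces.

This article removes all four idealizations and makes three contributions.

- **Necessary and sufficient conditions.** We characterize the neighborhood sizes and noise levels for which the statistics separate $d$ from all lower candidates (Theorem 1). The answer is not monotone in the noise level, and it distinguishes hypersurfaces from manifolds of higher codimension.
- **Limit law and consistency under noise.** We replace boundedness in probability by an explicit limit distribution. It shows that a majority vote of the local $F$-tests recovers $d$ (Theorem 2).
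- **Higher candidates and global consistency.** Without noise, on a real-analytic manifold, every nonconstant principal component after the $d$-th is asymptotically a quadratic function of its predecessors. This yields the consistency of the full **QE** algorithm (Theorem 3).

Several ingredients have precedents. The effect of selecting noisy points by a ball is studied in [4, 8, 9], and small-noise density expansions are developed in [7]. Sample eigenvectors with vanishing eigengaps are analyzed in [10]. The question of whether eigenvectors of a random matrix can be orthogonal to a given vector arises in controllability [11]. For curves, local principal directions are known to converge to the Frenet frame [12], and graded matrices like those in our proof of Theorem 3 appear in [13]. That proof also uses Cartan's classical prolongation property of higher fundamental forms; see [14].

Section 2 describes the geometry and the sampling model. Section 3 states the results, Section 4 examines their conditions, and Section 5 concludes. Appendix A lists the notation and Appendix B contains the proofs.

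## 2. Manifold Geometry

### 2.1. Local Graph Representation and Sampling

Let $M$ be a connected smooth embedded submanifold of $\mathbb R^p$, without boundary, of dimension $2\le d<p$. It need not be compact. Near each of its points, $M$ is the graph over its tangent space of a function

$$g(t)=Q(t)+O(|t|^3),\qquad t\in\mathbb R^d,$$

where $Q$ is a quadratic form with values in $\mathbb R^{p-d}$. We assume that $M$ is *curved*, meaning that $Q\ne0$ at almost every point.

Let $f$ be a smooth positive probability density on $M$. We observe

$$x_k=y_k+\sigma\xi_k,\qquad k=1,\dots,n,$$

where the $y_k\sim f$ and the $\xi_k\sim N(0,I_p)$ are all independent. Both $M$ and $f$ are fixed. The noise level $\sigma=\sigma_n\ge0$ is any bounded sequence. The neighborhood size $K=K_n$ satisfies $K\to\infty$ and $K/n\to0$. We put

$$h=(K/n)^{1/d},$$

which is the order of the radius of a noiseless neighborhood.

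### 2.2. Three Sources of Quadratic Dependence

The following informal picture explains the conditions of Theorem 1. Suppose $h^2\ll\sigma\ll h$.

- **Curvature** moves points by order $h^2$ in the normal directions. Relative to the noise, this is a quadratic signal of size $h^2/\sigma$.
- **Selection** acts even on a flat manifold. The center of the neighborhood lies off $M$, so points near the rim are retained more often when their noise points the same way as that of the center. This gives a quadratic signal of size $\sigma^2/h^2$.
- **A density gradient** skews the tangent coordinates by order $h$. This creates an unwanted signal at the candidates $j<d$.

With $K$ points, one expects to detect a signal once it exceeds $K^{-1/2}$. The main difficulty is that PCA chooses the response, and it might choose a direction that carries no signal.

## 3. Analysis of the Estimator

### 3.1. Regression with PCA Coordinates

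Take $x_k$ and its $K$ nearest neighbors, center them at their sample mean, and let $x'_1,\dots,x'_p$ denote the sample PCA coordinates. Regress $x'_{j+1}$ on all polynomials of degree at most two in $x'_1,\dots,x'_j$. Let $R_j^2$ be the coefficient of determination, taken to be zero if the response is constant. Then

$$F_j=\frac{K-m_j}{m_j}\,\frac{R_j^2}{1-R_j^2},\qquad m_j=j+\frac{j(j+1)}2.$$

We say that *test $j$ rejects* if $F_j$ exceeds the $99\%$ quantile of the $F(m_j,K-m_j)$ distribution. Unless stated otherwise, the statistics refer to the neighborhood of $x_1$.

The **QE** algorithm [1] considers the candidates $j<p_{\max}$. Here $p_{\max}$ is the smaller of the number of nonconstant PCA coordinates and $\lfloor(\sqrt{9+8K}+1)/2\rfloor$. The local estimate $\hat d_k$ is the smallest $j$ with positive adjusted $R^2$ such that all tests $i$ with $j\le i<p_{\max}$ reject. Its weight $\omega_k$ is that adjusted $R^2$. If no such $j$ exists, then $\hat d_k=p_{\max}$ and $\omega_k=0$. The output is

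$$\hat d=\sum_k\omega_k\hat d_k\Big/\sum_k\omega_k,$$

or the unweighted average if all weights vanish.

### 3.2. Properties of Sample PCA

We first work with a general triangular array. For each $n$, let $(u,w)\in\mathbb R^\ell\times\mathbb R^{p-\ell}$ have law $P_n$, and let $\theta_n\in(0,1]$. The data are $K$ independent copies of $(u,\theta_nw)$, together with at most one further point whose value of $(u,w)$ is deterministic and bounded. We allow $\ell=p$, in which case $w$ is absent.

Write $A_n=\operatorname{Cov}(u)$, $B_n=\operatorname{Cov}(u,w)$ and $C_n=\operatorname{Cov}(w)$. Let $T_n$ and $U_n$ be the tensors of third central moments of types $(u,u,u)$ and $(u,u,w)$. We call the array *regular* if:

- $\theta_n\to\theta_\infty$, and all moments of $P_n$ converge to those of a law $P_\infty$;
- under $P_\infty$, the vector $u$ has a density and covariance $\lambda I$, with $\lambda>\theta_\infty^2\|C_\infty\|$.

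For random quantities, $\asymp$ means comparability up to fixed positive constants with probability tending to one.

**Proposition 1 (Sample PCA reduces the statistic to third moments).** *Consider a regular array with $B_n=0$. There are random symmetric matrices $G_n,H_n$ with Gaussian limits in law, and ordered orthonormal eigenbases $(a_i)$ of $A_n+G_n/\sqrt K$ and $(b_i)$ of $C_n+H_n/\sqrt K$, such that*

$$\sqrt K R_j\asymp\Big\|\big(\sqrt K\,T_n(a_i,a_{i'},a_{j+1})\big)_{i,i'\le j}+O_{\mathbb P}(1)\Big\|,\qquad j<\ell,\tag{1}$$

*and, if $C_\infty\neq0$,*

$$\sqrt K R_\ell\asymp\big\|\sqrt K\,U_n(\cdot,\cdot,b_1)+O_{\mathbb P}(1)\big\|.\tag{2}$$

*The limit of $G_n$ has a density on the symmetric matrices. So does the limit of $H_n$ if $w$ has a density under $P_\infty$.*

This already removes the use of population PCA from the theorem of [1]. In the model of that paper, $(u,w)=(h_0z,h_0^2Q(z))+\sigma\xi$, where $z$ is uniform on the unit ball and $h_0,\sigma>0$ are fixed. It is assumed there that $Q\ne0$ and $h_0^2\|\operatorname{Cov}Q(z)\|<1/(d+2)$.

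**Corollary 1.** *In this model, with sample PCA coordinates, $F_j=O_{\mathbb P}(1)$ for $j<d$ and $K/F_d=O_{\mathbb P}(1)$. If the largest normal eigenvalue is simple, then $F_d/K$ has the same limit as with population coordinates.*

When a signal is weak, PCA does not recover its direction. The next result shows that sampling fluctuations still prevent PCA from missing it too precisely. No eigengap is assumed.

**Proposition 2 (Sample eigenvectors cannot avoid a signal).** *Let $\psi_n$ be polynomials of bounded degree in the entries of an $\ell\times\ell$ matrix, converging coefficientwise to $\psi$. Suppose that $0$ is a regular value of the restriction of $\psi$ to the orthogonal group. Let $D_n$ be any deterministic symmetric matrices, and let the random symmetric matrices $G_n$ converge in law to a limit with a density. If the orthogonal matrix $V_n$ diagonalizes $D_n+G_n$, then*

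$$\frac1{|\psi_n(V_n)|}=O_{\mathbb P}(1+\|D_n\|).$$

### 3.3. Separation and Consistency

We return to the model of Section 2.1. Say that *separation holds* if $F_j=O_{\mathbb P}(1)$ for every $j<d$ and $F_d\to\infty$ in probability. Consider the following conditions, where $h^4/0=\infty$:

- **(S1)** $Kh^2=O(1)$, that is, $K=O(n^{2/(d+2)})$.
- **(S2)** $K\left(\dfrac{h^4}{\sigma^2}+\dfrac{\sigma^4}{h^4}\right)\to\infty$.
- **(S3)** $\sigma=O(h)$ if $p=d+1$, and $\sigma=o(h)$ if $p\ge d+2$.

**Theorem 1 (Exact range of separation of the QE statistic).**

*(a) If $f$ is not constant, separation holds if and only if (S1), (S2) and (S3) hold.*

*(b) For every $f$, under (S1), separation holds if and only if (S2) and (S3) hold.*

*(c) If $\sigma=O(h^2)$, then $F_d$ grows at least linearly: $K/F_d=O_{\mathbb P}(1)$.*

A test at a fixed level requires more than boundedness. Let $\tilde d$ be the smallest $j$ such that test $j$ rejects in more than half of the $n$ neighborhoods, with $\tilde d=p$ if there is no such $j$.

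**Theorem 2 (Limit law and consistency under noise).** *Suppose $Kh^2\to0$ and $\sigma=o(h)$. For each $j<d$,*

$$m_jF_j\ \xrightarrow{\ \mathrm{law}\ }\ \frac{d+2}{d+6}\,\chi^2_{j(j+1)/2-1}+(1+t_j)\,\chi^2_1,\qquad t_j=\frac{4(2j-d-2)}{(d+6)(d+2-j)},$$

*where the two chi-square variables are independent. If (S2) also holds, then $\mathbb P(\tilde d=d)\to1$.*

The original algorithm also needs all tests above $d$ to reject. Second-order geometry does not explain why they should, because $Q$ spans at most $d(d+1)/2$ normal directions. The remaining directions come from Taylor terms of higher order.

**Theorem 3 (Higher candidates and global consistency of QE).** *Suppose $\sigma=0$ and $M$ is real-analytic. Let $q$ be the dimension of its affine hull. Then*

$$1-R_j^2=O_{\mathbb P}(h^2),\qquad d\le j<q,$$

*so each of these $F_j$ grows at least as fast as $K/h^2$. If (S1) holds, then $\hat d\to d$ in probability.*

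## 4. Evaluation of the Conditions

The conditions are easiest to read for power laws. Let $K\asymp h^{-a}$ with $a>0$, so that $K\asymp n^{a/(a+d)}$, and let $\sigma\asymp h^b$ with $b\ge0$. For nonconstant $f$, separation fails whenever $a>2$. For $a\le2$ and any $f$, Theorem 1 gives the following classification.

| Noise exponent | Separation |
|---|---|
| $b<1$ | fails |
| $b=1$ | holds exactly for hypersurfaces |
| $1<b<1+a/4$ | holds |
| $1+a/4\le b\le2-a/2$ | fails |
| $b>2-a/2$ | holds |

More noise can therefore restore separation. For $a=1$, separation holds for $b>3/2$, fails for $5/4\le b\le3/2$, and holds again for $1<b<5/4$. In the last range the dominant signal comes from selection.

The intermediate failure range disappears when $a>4/3$. More generally, the bracket in (S2) is always at least $h^{4/3}$. Hence, if

$$n^{4/(3d+4)}\ll K\lesssim n^{2/(d+2)},$$

separation holds at every noise level $\sigma=o(h)$.

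Separation fails at any fixed noise level $\sigma>0$, although it holds for every fixed $\sigma>0$ in the model of [1]. The two statements are compatible, because that model keeps the neighborhood scale fixed and adds the noise after selection.

## 5. Conclusion

We have found the exact range in which the **QE** statistic separates the true dimension from lower candidates, for nearest-neighbor neighborhoods and sample principal components. The same analysis gives a limit law and two global consistency results.

The results are asymptotic, with $p$ fixed, and they make no claim of optimality among all dimension estimators. For constant $f$, we have not classified the range $Kh^2\to\infty$. Under noise, we prove global consistency for the majority rule only. The original stopping rule under noise, and the total least squares estimator of [1], remain to be analyzed.

## Appendix A: Table of Notation

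| Notation | Definition |
|---|---|
| $h$ | The scale $(K/n)^{1/d}$. |
| $r$ | The distance from $x_1$ to its $(K+1)$-st nearest neighbor. |
| $Q,\ \gamma$ | The quadratic part of the local graph function, and the gradient of $\log f$. |
| $e$ | The normal displacement of $x_1$, divided by $\sigma$. |
| $\varphi$ | The standard Gaussian density in the relevant dimension. |
| $[\gamma]$ | The tensor $(a,b,c)\mapsto(a\cdot b)(\gamma\cdot c)+(a\cdot c)(\gamma\cdot b)+(b\cdot c)(\gamma\cdot a)$. |
| $c_\ell$ | $\operatorname{Cov}(u_1^2,u_2^2)=-2/\{(\ell+2)^2(\ell+4)\}$, for $u$ uniform on the unit ball of $\mathbb R^\ell$. |
| scalar | A multiple of the identity matrix, which may depend on $n$. |

Matrices carry the operator norm and tensors the Euclidean norm.

## Appendix B: Proofs of Theoretical Properties

Since $K\to\infty$, the statistic $F_j$ is bounded in probability, or diverges in probability, exactly when $KR_j^2$ does. Also, $R_j$ is unchanged by translating, rotating or rescaling the data.

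### B.1. Proof of Proposition 1 and Corollary 1

**A block computation.** Let

$$S=\begin{pmatrix}A&\theta B\\ \theta B^\top&\theta^2C\end{pmatrix}=V\Lambda V^\top$$

be positive semidefinite, with eigenvalues in decreasing order. Assume that $A,B,C$ are bounded and that $\lambda_{\min}(A)-\theta^2\|C\|$ is bounded below by a positive constant. Partition $V$ and $\Lambda$ in the same way as $S$.

Interlacing gives $\Lambda_1\ge\lambda_{\min}(A)I$ and $\|\Lambda_2\|\le\theta^2\|C\|$. The lower left block of $SV=V\Lambda$ is

$$V_{21}\Lambda_1-\theta^2CV_{21}=\theta B^\top V_{11}.\tag{B.1}$$

Solving column by column gives $V_{21}=O(\theta\|B\|)$. By orthogonality, $V_{12}$ has the same Frobenius norm as $V_{21}$. Polar decomposition then gives $V_{ii}=O_i+O(\theta^2\|B\|^2)$ with $O_1,O_2$ orthogonal. It follows that

$$A=O_1\Lambda_1O_1^\top+O(\|B\|^2),\qquad C=O_2(\Lambda_2/\theta^2)O_2^\top+O(\|B\|^2).\tag{B.2}$$

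Moreover, $V^\top(u,\theta w)=(u',\theta w')$, where

$$u'=O_1^\top u+O(\theta^2\|B\|),\qquad w'=O_2^\top w+O(\|B\|).\tag{B.3}$$

The errors in (B.3) are linear functions of $(u,w)$ whose coefficients have the indicated size.

**Proof of Proposition 1.** Sample moments differ from those of $P_n$ by $O_{\mathbb P}(K^{-1/2})$, and the extra point contributes $O_{\mathbb P}(K^{-1})$. Apply the block computation to the sample covariance matrix, for which $\hat B=O_{\mathbb P}(K^{-1/2})$. Let $(a_i)$ and $(b_i)$ be the columns of $O_1$ and $O_2$. By (B.2), they are eigenbases of the stated form, with

$$G_n=\sqrt K(\hat A-A_n)+o_{\mathbb P}(1),\qquad H_n=\sqrt K(\hat C-C_n)+o_{\mathbb P}(1).$$

Lyapunov's central limit theorem gives the Gaussian limits. They are nondegenerate in the stated cases, because a nonconstant polynomial has positive variance under a law with a density.

We have $R_j^2=v^\top\hat\Sigma_j^{-1}v/\hat s^2$. Here $\hat\Sigma_j$ is the sample covariance matrix of the nonconstant regressors, $v$ contains their sample covariances with the response, and $\hat s^2$ is the sample variance of the response.

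The limit law of $u$ has a density and the orthogonal group is compact. So the eigenvalues of $\hat\Sigma_j$, for $j\le\ell$, lie between two positive constants with probability tending to one. For $j<\ell$ we have $\hat s^2\to\lambda$. For $j=\ell$ we divide the response by $\theta_n$, and then $\hat s^2\to\|C_\infty\|$.

The entries of $v$ for linear regressors vanish, since sample principal components are uncorrelated. The remaining entries are third sample central moments. By (B.3), they equal the corresponding values of $T_n$ or $U_n$ up to $O_{\mathbb P}(K^{-1/2})$. This proves (1) and (2). ∎

**Decorrelation.** Suppose a regular array only has $B_n\to0$. Apply the block computation to its population covariance matrix, and rotate the data by $\operatorname{diag}(O_1,O_2)V^\top$. The new array is regular, has the same limit and the same statistics, and has zero cross-covariance. By (B.3),

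$$A_n,T_n\text{ change by }O(\theta_n^2\|B_n\|),\qquad C_n,U_n\text{ change by }O(\|B_n\|).\tag{B.4}$$

When $\theta_n=1$, equation (B.1) and $\Lambda_1\to\lambda I$ show more precisely that $u$ is replaced by

$$u+B_n(\lambda I-C_\infty)^{-1}w+o(\|B_n\|),\tag{B.5}$$

again with a linear error term.

**Proof of Corollary 1.** The model is a regular array with $\ell=d$ and $\theta_n=1$. Symmetry gives $B_n=0$ and $T_n=0$, so (1) handles $j<d$.

Put $\Gamma=\operatorname{Cov}Q(z)\ne0$. Contracting with the matrix of the quadratic form $b\cdot Q$ shows that, for some $c>0$ and all unit vectors $b$,

$$\|\operatorname{Cov}(zz^\top,b\cdot Q(z))\|\ge c\,b^\top\Gamma b.\tag{B.6}$$

Here $U_n(\cdot,\cdot,b)=h_0^4\operatorname{Cov}(zz^\top,b\cdot Q(z))$ and $C_n=\sigma^2I+h_0^4\Gamma$. Thus $b_1^\top\Gamma b_1\to\|\Gamma\|$, and (2) bounds $R_d$ away from zero.

If the top eigenvalue is simple, $b_1$ converges up to sign to the population eigenvector. The space of quadratic polynomials in $u$ is invariant under rotations, so $R_d^2$ converges to its population value. ∎

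### B.2. Proof of Proposition 2

Let $Z_n$ be the zero set of $\psi_n$ in the orthogonal group. By compactness, there is $c>0$ such that, for large $n$, the gradient of $\psi_n$ along the group has norm at least $c$ wherever $|\psi_n|\le c$. Hence $Z_n$ is empty or a smooth hypersurface. Following the gradient shows that

$$|\psi_n(V)|\le c\quad\Longrightarrow\quad\operatorname{dist}(V,Z_n)\le|\psi_n(V)|/c.$$

Define

$$\mathcal E_n=\{V\Lambda V^\top-D_n:\ V\in Z_n,\ \Lambda\text{ diagonal}\}.$$

This set has measure zero in the symmetric matrices, since it is a smooth image of a manifold of dimension $\ell(\ell+1)/2-1$.

The Tarski–Seidenberg theorem [15, Theorem 2.2.1] states that coordinate projections of semialgebraic sets are semialgebraic. Apply it with the coefficients of $\psi_n$ and the entries of $D_n$ treated as additional variables. It follows that $\mathcal E_n$ is described by sign conditions on a list of polynomials whose number and degrees are bounded independently of $n$.

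Let $\Pi_n$ be the product of those polynomials that are not identically zero, scaled to have coefficient norm one. It vanishes on $\mathcal E_n$, because a point of $\mathcal E_n$ with $\Pi_n\neq0$ would be an interior point.

Every subsequence has a further subsequence along which $\Pi_n\to\Pi\ne0$. Along it, $\Pi_n(G_n)$ converges in law to an almost surely nonzero variable. The $\Pi_n$ are uniformly Lipschitz on bounded sets, and $G_n$ is tight. Therefore $\operatorname{dist}(G_n,\mathcal E_n)$ is bounded away from zero in probability.

Finally, write $D_n+G_n=V_n\Lambda V_n^\top$. If $|\psi_n(V_n)|\le c$, replacing $V_n$ by a nearest point of $Z_n$ gives

$$\operatorname{dist}(G_n,\mathcal E_n)\le\frac2c\,(\|D_n\|+\|G_n\|)\,|\psi_n(V_n)|.$$

The claim follows. ∎

We use the two propositions together in the following form.

**Lemma 1.** *Consider a regular array with $B_n=0$, and positive numbers $\beta_n\to0$ with $K\beta_n^2\to\infty$.*

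*(a) If $T_n/\beta_n\to[\gamma]$ with $\gamma\ne0$, and $A_n=\text{scalar}+o(\beta_n)$, then $F_j\to\infty$ in probability for every $j<\ell$.*

*(b) If $U_n/\beta_n\to U\ne0$, $C_n=\text{scalar}+o(\beta_n)$, and $w$ has a density under $P_\infty$, then $F_\ell\to\infty$ in probability.*

*Proof.* Write $v_i$ for the columns of $V$. For (a), take $\psi_n(V)=T_n(v_1,v_1,v_{j+1})/\beta_n$. Its limit on the orthogonal group is $\gamma\cdot v_{j+1}$, for which $0$ is a regular value. Subtracting a scalar matrix does not change eigenvectors, so Proposition 2 applies with $\|D_n\|=o(\sqrt K\beta_n)$. Since

$$\frac{\sqrt K\beta_n}{1+o(\sqrt K\beta_n)}\to\infty,$$

we get $\sqrt K\,|T_n(a_1,a_1,a_{j+1})|\to\infty$ in probability. Now use (1).

For (b), fix vectors $a,a'$ with $U(a,a',\cdot)\ne0$. Take $\psi_n(V)=U_n(a,a',v_1)/\beta_n$, argue in the same way with $H_n$, and use (2). ∎

### B.3. Reduction to Independent Neighbors

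**Subsequences.** Separation holds if and only if every subsequence has a further subsequence along which it holds. The same is true of (S1)–(S3) and of the other conclusions of the theorems. We may therefore assume that $\sigma$ is always zero or always positive, and that

$$\sigma,\quad \frac\sigma h,\quad\frac\sigma{h^2},\quad\frac{\sigma^3}{h^4},\quad Kh^2,\quad K\Big(\frac{h^4}{\sigma^2}+\frac{\sigma^4}{h^4}\Big),\quad K\Big(\frac h\sigma\Big)^{2d/p}$$

all converge in $[0,\infty]$.

**Conditioning.** Fix $(y_1,\xi_1)=(y,\xi)$ outside a null set. Constants may depend on this pair. Let $\mu_n$ be the law of an observation, and let $r$ be the distance from $x_1$ to its $(K+1)$-st nearest neighbor.

Spheres centered at $x_1$ are $\mu_n$-null if $\sigma>0$. If $\sigma=0$, this holds for all small radii, which suffices because then $r\to0$ in probability. Given $r$, the $K$ neighbors, in random order, are therefore independent with law $\mu_n$ conditioned on $B(x_1,r)$. Concentration of uniform order statistics gives $\mu_n(B(x_1,r))/h^d\to1$ in probability.

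Call a deterministic sequence of radii *admissible* if this ratio tends to one. If a conditional probability tends to zero along every admissible sequence, it does so uniformly over radii whose ratio lies in any prescribed interval shrinking to one. It then tends to zero after averaging over $r$. Dominated convergence allows us to average over $(y,\xi)$ as well. This also covers boundedness in probability, which means that $\mathbb P(F_j>L_n)\to0$ for every $L_n\to\infty$. We may thus treat $r$ as deterministic and admissible.

**Coordinates.** When $\sigma=O(h)$, use graph coordinates at the point of $M$ nearest to $x_1$, with frames depending smoothly on the base point. This point is within $O(\sigma)$ of $y$. In these coordinates $x_1=(0,\sigma e)$, and the tangent coordinate $t$ of a latent point has density

$$f_0\{1+\gamma\cdot t+O(|t|^2)\}.$$

The quantities $f_0,\gamma,Q,e$ depend on $n$. They converge to $f(y)$, $\nabla\log f(y)$, the form $Q$ at $y$, and the normal part of $\xi$. We use the same letters for the limits. Outside a null set, the limits of $Q$ and $e$ are nonzero.

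A latent point outside the chart produces an observation within distance $O(h)$ of $x_1$ with probability $O(\exp(-c/\sigma^2))$. This is smaller than every power of $h$. All rescaled coordinates used below are $O(1/h)$ on the neighborhood, so these points are negligible in every moment. Setting $g$ and the density equal to zero outside the chart makes the Taylor bounds valid on all of $\mathbb R^d$.

### B.4. Proof of Theorem 1

We treat three cases, according to the limit of $\sigma/h$.

#### Case 1: $\sigma=o(h)$

Here (S3) holds. Consider first any radii $r\asymp h$, and put $\varepsilon=\sigma/r$. An observation $x$ with latent point $(t,g(t))$ and noise $\sigma(\zeta,\eta)$ satisfies

$$\frac{x-x_1}r=\Big(u,\ \varepsilon(\eta-e)+\frac{g(r\tau)}r\Big),\qquad \tau=\frac tr=u-\varepsilon\zeta.$$

The density of $(u,\zeta,\eta)$ is

$$r^df_0\{1+r\gamma\cdot\tau+O(r^2|\tau|^2)\}\varphi(\zeta)\varphi(\eta).$$

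Compare the event $|x-x_1|^2/r^2\le1$ with the event

$$|u|^2+\varepsilon^2|\eta-e|^2\le1.\tag{B.7}$$

Both force $|u|\le1$. There the two left sides differ by $O(r^2+\sigma)(1+|\zeta|+|\eta|)^4$. Since $d\ge2$, the volume of $\{u:|u|\le1,\ |u|^2\in J\}$ is at most a constant times the length of the interval $J$. Replacing one event by the other therefore changes the integral of a polynomial by $O(r^d(r^2+\sigma))$.

Let $\mathbb E_0$ refer to the law with density proportional to $\varphi(\zeta)\varphi(\eta)$ on (B.7). For a neighbor and any polynomial $\Phi(u,\zeta,\eta)$, we obtain

$$\mathbb E\,\Phi=\mathbb E_0\Phi+r\operatorname{Cov}_0(\Phi,\gamma\cdot u)+O(r^2+\sigma).\tag{B.8}$$

The same calculation shows that $\mu_n(B(x_1,r))/r^d$ converges to $f(y)$ times the volume of the unit $d$-ball. By monotonicity in $r$, admissible radii have $r/h$ converging to a positive limit that depends only on $y$.

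Put $s=r^2$ if $\sigma=O(h^2)$, and $s=\sigma$ otherwise. Let $w$ be the normal coordinate of $x$ divided by $s$. Both $\sigma/s$ and $r^2/s$ are bounded, and $\varepsilon r^2/s=O(r)$. Hence

$$w=\frac\sigma s\,\eta+\frac{r^2}s\,Q(u)+O(r)(1+|\zeta|)^3.\tag{B.9}$$

The rescaled neighborhood is a regular array with $\ell=d$ and $\theta_n=s/r\to0$. In the limit, $u$ is uniform on the unit ball and independent of the standard Gaussian vector $\eta$.

Under $\mathbb E_0$, the law is invariant under orthogonal transformations of $u$. Since $r^2+\sigma=o(r)$, equations (B.8) and (B.9) give

$$B_n=O(r),\qquad A_n=\text{scalar}+o(r),\qquad T_n=rc_d[\gamma]+o(r).\tag{B.10}$$

For the last formula, the raw third moment contributes $r\,\mathbb E_0(u_1^2u_2^2)[\gamma]$, and centering subtracts $r(\mathbb E_0u_1^2)^2[\gamma]$. By (B.4), decorrelation preserves the formulas for $A_n$ and $T_n$, and changes $C_n$ and $U_n$ by $O(r)$.

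*The candidates $j<d$.* Under (S1), $\sqrt K\,T_n$ is bounded, so (1) gives $F_j=O_{\mathbb P}(1)$. If $Kh^2\to\infty$ and $\gamma\ne0$, Lemma 1(a) gives $F_j\to\infty$. A nonconstant $f$ has $\gamma\neq0$ with positive probability, so (S1) is then necessary.

*The candidate $d$ when $\sigma=O(h^2)$.* Condition (S2) holds automatically. By (B.9),

$$C_\infty=\text{scalar}+\operatorname{Cov}Q(u),\qquad U_\infty=\operatorname{Cov}(uu^\top,Q(u)).$$

As in Corollary 1, (B.6) and (2) bound $R_d$ away from zero. This proves divergence of $F_d$, and also part (c).

*The candidate $d$ when $\sigma/h^2\to\infty$.* Put $\delta=r^2/\sigma$ and $\beta=\delta+\varepsilon^2$. Then $\beta\to0$, and

$$r=\delta\varepsilon\le\beta^{3/2}=o(\beta).$$

Thus all $O(r)$ errors are negligible compared with $\beta$. Under $\mathbb E_0$, the density of $\eta$ is proportional to

$$\varphi(\eta)(1-\varepsilon^2|\eta-e|^2)_+^{d/2}=\varphi(\eta)\Big\{1-\frac d2\varepsilon^2|\eta-e|^2+O(\varepsilon^4|\eta-e|^4)\Big\},$$

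and $\mathbb E_0(uu^\top\mid\eta)=(1-\varepsilon^2|\eta-e|^2)I/(d+2)$. Consequently,

$$\operatorname{Cov}_0(\eta)=(1-d\varepsilon^2)I+O(\varepsilon^4),\qquad\operatorname{Cov}_0(uu^\top,\eta)=\frac{2\varepsilon^2}{d+2}\,I\otimes e+O(\varepsilon^4).$$

With (B.9), this gives $C_n=\text{scalar}+o(\beta)$ and

$$U_n=\delta\operatorname{Cov}(uu^\top,Q(u))+\frac{2\varepsilon^2}{d+2}\,I\otimes e+o(\beta),$$

where the covariance is taken under the uniform law.

The ratio $\delta/\beta$ has a limit that depends only on $y$. If this limit is one, $U_n/\beta$ has a nonzero limit because $Q\neq0$. Otherwise, the limit of $U_n/\beta$ vanishes for at most one value of $e$, which is a null event.

If $K\beta^2\to\infty$, Lemma 1(b) now gives $F_d\to\infty$. If $K\beta^2$ is bounded, (2) gives $F_d=O_{\mathbb P}(1)$. Since $K\beta^2\to\infty$ is equivalent to (S2), Case 1 is complete.

#### Case 2: $\sigma/h$ has a finite positive limit

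Here (S2) holds. We need some inequalities for a truncated Gaussian tube.

**Lemma 2.** *Let $(u,w)\in\mathbb R^d\times\mathbb R^{p-d}$ have density proportional to $\varphi(w+e)$ on a ball centered at the origin. Put $\lambda=\mathbb Eu_1^2$, $C=\operatorname{Cov}(w)$ and $\kappa=\operatorname{Cov}(u_1^2,w)$.*

*(a) If $e\ne0$, then $\kappa$ is a nonzero multiple of $e$.*

*(b) If $e=0$, then $\kappa=0$ and $\operatorname{Cov}(u_1^2,u_2^2)<0$.*

*(c) If $e\neq0$ and $p-d\ge2$, the top eigenspace of $C$ is $e^\perp$.*

*(d) In all cases, $\|C\|<\lambda$.*

*Proof.* First consider $(u',w')$ with density proportional to $\exp(-|w'|^2/2)$ on a centered ball of radius $\rho$, where $u'$ has dimension $m\ge1$. We claim that the second moment of each coordinate is strictly increasing in $\rho$.

The density of $w'$ is proportional to $\exp(-|w'|^2/2)(\rho^2-|w'|^2)_+^{m/2}$. This family has a strictly monotone likelihood ratio in $|w'|$, which proves the claim for $w'$. The density of $v=w'/\rho$ is proportional to $\exp(-\rho^2|v|^2/2)(1-|v|^2)_+^{m/2}$, so $\mathbb E|v|^2$ is nonincreasing in $\rho$. The identity $\mathbb E(u_1')^2=\rho^2(1-\mathbb E|v|^2)/(m+2)$ proves the claim for $u'$.

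Now rotate so that $e=(-b,0,\dots,0)$ with $b\ge0$. The density is proportional to $\exp(bw_1-|w|^2/2)$. By reflection symmetry, $C$ is diagonal and only the first entry of $\kappa$ can be nonzero.

The claim shows that $\mathbb E(u_1^2\mid w_1)$ and $\mathbb E(w_2^2\mid w_1)$ are strictly decreasing functions of $|w_1|$. Also, the conditional mean of $w_1$ given $|w_1|$ is $|w_1|\tanh(b|w_1|)$. For $b>0$ this is strictly increasing, so

$$\operatorname{Cov}(w_1,u_1^2)<0,\qquad\operatorname{Cov}(w_1,w_2^2)<0.\tag{B.11}$$

For $b=0$ both covariances vanish. Statements about $w_2$ apply only when $p-d\ge2$. This proves (a). Conditioning on $u_1$ and using the claim with $m=d-1$ proves (b).

Rotation vector fields are divergence-free and tangent to the boundary of the ball, so integration by parts along them has no boundary term. Apply this to the field $w_1\partial_{w_2}-w_2\partial_{w_1}$ and the function $w_2(w_1-\mathbb Ew_1)$. It gives

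$$\operatorname{Var}w_1-\operatorname{Var}w_2=b\operatorname{Cov}(w_1,w_2^2).$$

Together with (B.11) and the symmetry among $w_2,\dots,w_{p-d}$, this proves (c).

Similarly, the field $w_i\partial_{u_1}-u_1\partial_{w_i}$ and the function $u_1(w_i-\mathbb Ew_i)$ give

$$\operatorname{Var}w_i-\lambda=-\mathbb E[u_1^2(w_i-\mathbb Ew_i)^2]+(-e_i-\mathbb Ew_i)\kappa_i.$$

The last term vanishes for $i\ge2$. For $i=1$, the density of $w_1$ has the form $\varphi(t-b)\Psi(|t|)$, where $\Psi$ is continuous, nonincreasing and compactly supported. Hence

$$\mathbb Ew_1-b=\int_0^\infty\{\varphi(t-b)-\varphi(t+b)\}\,d\Psi(t)\le0.$$

Since $\kappa_1\le0$, the last term is nonpositive for $i=1$ too. This proves (d). ∎

Put $(u,w)=(x-x_1)/\sigma$. Up to a negligible term, its density is

$$\sigma^df_0\int\{1+\sigma\gamma\cdot t+O(\sigma^2|t|^2)\}\,\varphi(u-t)\,\varphi\Big(w+e-\frac{g(\sigma t)}\sigma\Big)\,dt.$$

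By Taylor expansion, uniformly on bounded sets, this equals

$$\sigma^df_0\,\varphi(w+e)\big\{1+\sigma\gamma\cdot u+\sigma(w+e)\cdot(Q(u)+\operatorname{tr}Q)+O(\sigma^2)\big\},\tag{B.12}$$

where the trace is taken componentwise. Integrating over balls shows that admissible radii have $r/\sigma$ converging to a positive limit. For fixed $y$, this limit is a continuous function of $|e|$.

Let $\mathbb E_0,\lambda,C,\kappa$ refer to Lemma 2 with radius $r/\sigma$ and the current value of $e$. By Lemma 2(d), the array is regular with $\ell=d$ and $\theta_n=1$. Equation (B.12) gives $B_n=O(\sigma)$. Both before and after decorrelation,

$$T_n=O(\sigma),\qquad C_n=C+O(\sigma),\qquad U_n=I\otimes\kappa+O(\sigma).$$

*Suppose (S1) holds.* Then $\sigma=O(K^{-1/2})$, so $F_j=O_{\mathbb P}(1)$ for $j<d$.

If $p=d+1$, then $b_1=\pm1$. Lemma 2(a) and (2) give $F_d\to\infty$.

If $p\ge d+2$, then $b_1$ is a top eigenvector of $C+O_{\mathbb P}(K^{-1/2})$. By Lemma 2(c), $e$ is an eigenvector of $C$ whose eigenvalue stays a fixed distance below the top one. Thus $b_1\cdot e=O_{\mathbb P}(K^{-1/2})$. Since $\kappa$ is parallel to $e$, (2) gives $F_d=O_{\mathbb P}(1)$.

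Under (S1), separation is therefore equivalent to (S3).

*Suppose $Kh^2\to\infty$ and $f$ is not constant.* Fix $y$ with $\gamma\ne0$. The only first-order term in (B.12) that is odd in $u$ is $\sigma\gamma\cdot u$. Before decorrelation, we therefore have

$$B_n=\sigma\gamma\kappa^\top+o(\sigma),\qquad T_n=\sigma\operatorname{Cov}_0(u_1^2,u_2^2)[\gamma]+o(\sigma).$$

Using (B.5) and $U_n=I\otimes\kappa+O(\sigma)$, after decorrelation we obtain

$$T_n=\sigma c(e)[\gamma]+o(\sigma),\qquad A_n=\text{scalar}+\sigma\Delta(e)+o(\sigma).$$

Here, with all quantities evaluated at their limits,

$$c(e)=\operatorname{Cov}_0(u_1^2,u_2^2)+\kappa^\top(\lambda I-C)^{-1}\kappa,$$

and $\Delta(e)$ is the traceless part of $\mathbb E_0[uu^\top\,(w+e)\cdot Q(u)]$. By Lemma 2(b) and continuity, $c(e)<0$ on a ball around $e=0$. The reflection $w\mapsto-w$ gives $\Delta(-e)=-\Delta(e)$. Take $e$ in this ball.

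If $\Delta(e)=0$, Lemma 1(a) gives $F_1\to\infty$.

If $\Delta(e)\neq0$, the top eigenspaces of $\Delta(e)$ and $\Delta(-e)$ are orthogonal. For at least one of the two signs, $\gamma$ does not lie in the top eigenspace. For that sign, $a_1$ approaches the top eigenspace in probability, because $\sqrt K\sigma\to\infty$. So $\sum_{i\ge2}(\gamma\cdot a_i)^2$ stays bounded away from zero. Since

$$T_n(a_1,a_1,a_i)=\sigma c(e)\,\gamma\cdot a_i+o(\sigma),\qquad i\ge2,$$

equation (1) gives $\max_{j<d}F_j\to\infty$.

Thus divergence below $d$ occurs for a set of $e$ of positive Gaussian measure, and separation fails. Case 2 is complete.

#### Case 3: $\sigma/h\to\infty$

Here (S3) fails, and we must show that separation fails. The density of $(x-y)/\sigma$ is $\sigma^d\rho_n$, where

$$\rho_n(z)=\sigma^{-d}\int_M\varphi\Big(z-\frac{y'-y}\sigma\Big)f(y')\,dy'.$$

The functions $\rho_n$ and their gradients converge locally uniformly. If $\sigma\to0$, dominated convergence in graph coordinates gives the limit $\rho_\infty(z)=f(y)\varphi(z^\perp)$, where $z^\perp$ is the normal part of $z$. If $\sigma$ has a positive limit, $\rho_\infty$ is a multiple of a Gaussian convolution, so it is positive, real-analytic and nonconstant. In both cases, $\gamma_*=\nabla\log\rho_\infty(\xi)\ne0$ for almost every $\xi$.

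Put $\beta=r/\sigma$. Admissibility says that $\int_{B(\xi,\beta)}\rho_n\sim(h/\sigma)^d$, so $\beta\asymp(h/\sigma)^{d/p}\to0$. For a neighbor, $u=(x-x_1)/r$ has density proportional to $1+\beta\gamma_*\cdot u+o(\beta)$ on the unit ball of $\mathbb R^p$. This is a regular array with $\ell=p$, and

$$A_n=\text{scalar}+o(\beta),\qquad T_n=\beta c_p[\gamma_*]+o(\beta).$$

If $K(h/\sigma)^{2d/p}$ is bounded, (1) gives $F_d=O_{\mathbb P}(1)$. Otherwise Lemma 1(a) gives $F_1\to\infty$. As $1<d<p$, separation fails either way. This completes the proof of Theorem 1. ∎

### B.5. Proof of Theorem 2

**The limit law.** We use the decorrelated array of Case 1, with $u$ multiplied by $\sqrt{d+2}$ so that its limiting covariance is $I$. Let $\hat T$ be its third sample central moment tensor. Linearizing the centering and applying the central limit theorem gives

$$\big(\sqrt K(\hat T-T_n),\,G_n\big)\xrightarrow{\ \mathrm{law}\ }(\mathcal T,G).\tag{B.13}$$

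The centered Gaussian tensor $\mathcal T$ has the covariances of the polynomials

$$u_au_bu_c-\delta_{ab}u_c-\delta_{ac}u_b-\delta_{bc}u_a$$

under the uniform law on the ball of radius $\sqrt{d+2}$. It is therefore nondegenerate on the symmetric tensors, and its law is orthogonally invariant. It is independent of $G$, since these polynomials are odd and those defining $G$ are even.

Because $\theta_n\to0$, (B.3) shows that the third sample moments of the first $d$ PCA coordinates equal $\hat T(a_i,a_{i'},a_{i''})+o_{\mathbb P}(K^{-1/2})$. So far we have used only $\sigma=o(h)$.

When $Kh^2\to0$, (B.10) gives $\sqrt K\,T_n\to0$ and $\sqrt K(A_n-\text{scalar})\to0$. The matrix $G$ has simple eigenvalues almost surely. So $(a_i)$ converges, jointly with (B.13) and up to irrelevant signs, to the eigenbasis of $G$. By independence and invariance, we may compute the limit of $KR_j^2$ in fixed coordinate axes.

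The linear regressors have zero sample covariance with the response and are asymptotically uncorrelated with the quadratic regressors. They do not contribute to the limit. For a symmetric $j\times j$ matrix $S$, put $q_S=u_{1:j}^\top Su_{1:j}-\operatorname{tr}S$. Spherical symmetry gives

$$\operatorname{Var}q_S=2k_4\operatorname{tr}S^2+(k_4-1)(\operatorname{tr}S)^2,$$

$$\operatorname{Var}(q_Su_{j+1})=2k_6\operatorname{tr}S^2+(k_6-2k_4+1)(\operatorname{tr}S)^2,$$

where

$$k_4=\mathbb Eu_1^2u_2^2=\frac{d+2}{d+4},\qquad k_6=\frac13\mathbb Eu_1^4u_2^2=\frac{(d+2)^2}{(d+4)(d+6)}.$$

The limit of $KR_j^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights are the eigenvalues of the second quadratic form relative to the first. On traceless matrices the eigenvalue is $k_6/k_4=(d+2)/(d+6)$. On the identity it is

$$\frac{2k_6+j(k_6-2k_4+1)}{2k_4+j(k_4-1)}=1+t_j.$$

Since $m_jF_j=KR_j^2+o_{\mathbb P}(1)$, the limit law follows.

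**The rejection probability.** The critical value of $m_jF_j$ converges to the $99\%$ quantile of $\chi^2_{m_j}$. Write this variable as the independent sum $\chi^2_{j(j+1)/2-1}+\chi_1^2+\chi_j^2$. Coupling it with the limit law shows that the limiting rejection probability is at most

$$0.01+\mathbb P(t_j\chi_1^2>\chi_j^2).$$

As $d\ge j+1$, we have $t_j\le0$ for $j\le3$. For $j\ge4$, we have $t_j\le4(j-3)/\{3(j+7)\}$. Markov's inequality and $\mathbb E(\chi_1^2/\chi_j^2)=1/(j-2)$ then bound the last probability by $4/33$. Each test $j<d$ thus has limiting rejection probability below $0.14$. Under (S2), test $d$ has limiting rejection probability one.

These limits hold along every admissible sequence of radii, for almost every center. The following lemma therefore gives $\mathbb P(\tilde d=d)\to1$.

**Lemma 3.** *Suppose $\sigma=o(h)$. Let $I_k$ be the indicator that a given test rejects in the neighborhood of $x_k$. Let $r_k$ be the distance from $x_k$ to its $(K+1)$-st nearest neighbor, and put $\pi_k=\mathbb E(I_k\mid x_k,r_k)$. Then $n^{-1}\sum_k(I_k-\pi_k)\to0$ in $L^2$.*

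*Proof.* The radii $r_1,r_2$ tend to zero in probability, and $y_1\ne y_2$ almost surely. So the closed balls around $x_1$ and $x_2$ are disjoint with probability tending to one. Given $(x_1,x_2,r_1,r_2)$ with small disjoint balls, the two sets of neighbors are independent samples from the two restrictions of $\mu_n$. Hence $\mathbb E[(I_1-\pi_1)(I_2-\pi_2)]\to0$. Expanding the square and using exchangeability proves the lemma, and with it Theorem 2. ∎

### B.6. Proof of Theorem 3

**Leading Taylor terms.** Identify the affine hull of $M$ with $\mathbb R^q$. Let $X(t)$ be the analytic graph parametrization with $X(0)=y$. For $\nu\ge1$, define

$$N_\nu(y)=\{v\in\mathbb R^q:\ v\cdot(X(t)-y)=O(|t|^\nu)\}.$$

These subspaces decrease with $\nu$. Their intersection is zero, because $M$ is connected, analytic and not contained in a hyperplane of $\mathbb R^q$.

The space $N_\nu(X(t))$ is the common kernel of the maps $v\mapsto v\cdot\partial^\alpha X(t)$ with $1\le|\alpha|<\nu$. An analytic matrix function has locally constant rank outside a null set. We may therefore fix $y$ such that, for every $\nu$, the dimension of $N_\nu$ is constant near $y$.

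Choose an orthonormal basis $E_1,\dots,E_q$ and integers

$$1=\nu_1=\dots=\nu_d<\nu_{d+1}\le\dots\le\nu_q$$

with $N_\nu(y)=\operatorname{span}\{E_i:\nu_i\ge\nu\}$. Let $P_i$ be the Taylor term of degree $\nu_i$ of $E_i\cdot(X(t)-y)$. We may take $P_a(t)=t_a$ for $a\le d$. The $P_i$ are linearly independent: a relation among those of degree $\nu$ would put the corresponding combination of the $E_i$ in $N_{\nu+1}(y)$.

We now recall the argument for Cartan's prolongation property. Let $\nu_i=\nu\ge2$. By constancy of rank, $E_i$ extends to a smooth section $v(t)\in N_\nu(X(t))$. Differentiate $v(t)\cdot\partial^\alpha X(t)=0$ with respect to $t_a$ at zero, and put $v'=-\partial_av(0)$. This gives

$$v'\cdot\partial^\alpha X(0)=E_i\cdot\partial_a\partial^\alpha X(0),\qquad1\le|\alpha|<\nu.$$

Thus $v'\in N_{\nu-1}(y)$, and the Taylor term of degree $\nu-1$ of $v'\cdot(X-y)$ is $\partial_aP_i$. Euler's identity $\nu P_i=\sum_at_a\partial_aP_i$ now gives

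$$P_i\in\operatorname{span}\{P_aP_l:\ \nu_a=1,\ \nu_l=\nu_i-1\}.\tag{B.14}$$

**The sample principal components.** For a point $x=X(ru)$ of the neighborhood, put

$$z_i=r^{-\nu_i}E_i\cdot(x-y)=P_i(u)+O(r).$$

By (B.8), the sample covariance matrix $\hat\Sigma$ of $z$ converges in probability to the covariance matrix of $(P_i(u))_i$ under the uniform law. This limit is positive definite. The bounds that follow hold with probability tending to one.

The sample covariance matrix of the data is $D\hat\Sigma D=V\Lambda V^\top$, where $D=\operatorname{diag}(r^{\nu_i})$. It lies between two positive multiples of $D^2$, so its eigenvalues satisfy $\lambda_j\asymp r^{2\nu_j}$. In particular, $p_{\max}=q$.

The PCA coordinates, scaled to unit sample variance, are

$$\tilde x=J(z-\bar z),\qquad J=\Lambda^{-1/2}V^\top D.$$

Since $J\hat\Sigma J^\top=I$, both $J$ and $J^{-1}$ are bounded. Also $J_{ji}=O(r)$ whenever $\nu_i>\nu_j$. So $J$ is within $O(r)$ of a block triangular matrix, and $J^{-1}$ is within $O(r)$ of its inverse, which has the same triangular form.

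The next two statements therefore hold at every point of the neighborhood, with bounded coefficients and error $O(r)$:

- $\tilde x_j$ is an affine combination of the $P_i(u)$ with $\nu_i\le\nu_j$.
- $P_i(u)$ is an affine combination of the $\tilde x_l$ with $\nu_l\le\nu_i$.

Let $d\le j<q$ and $\nu=\nu_{j+1}\ge2$. By the first statement and (B.14), $\tilde x_{j+1}$ is within $O(r)$ of a quadratic polynomial in the $P_i(u)$ with $\nu_i<\nu$. By the second, it is within $O(r)$ of a quadratic polynomial in the $\tilde x_l$ with $\nu_l<\nu$. All these indices satisfy $l\le j$. The response has unit variance and $r\asymp h$, so $1-R_j^2=O_{\mathbb P}(h^2)$.

**The weighted average.** Assume (S1). Call a neighborhood *good* if $p_{\max}=q$, all tests $d\le j<q$ reject, and the adjusted $R_d^2$ is at least $1/2$. We have shown that a neighborhood is good with probability tending to one.

A good neighborhood has $\hat d_k\le d$. If $\hat d_k<d$, its weight is at most $\max_{j<d}R_j^2$, which tends to zero in probability by Theorem 1. Weights and local estimates are bounded, so $\mathbb E[\omega_1|\hat d_1-d|]\to0$. Hence

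$$\frac1n\sum_k\omega_k|\hat d_k-d|\xrightarrow{\ \mathbb P\ }0.\tag{B.15}$$

It remains to bound the average weight from below. Let $I_k$ and $\pi_k$ be as in Lemma 3, for test $d-1$. A good neighborhood with $I_k=0$ has $\hat d_k=d$ and $\omega_k\ge1/2$. By Lemma 3,

$$\frac1n\sum_k\omega_k\ge\frac1{2n}\sum_k(1-\pi_k)-o_{\mathbb P}(1).\tag{B.16}$$

Along our subsequence, $Kh^2$ has a finite limit. By (B.10) and (B.13), conditionally on $y$ and an admissible radius, $\sqrt K\hat T$ converges in law to a nondegenerate Gaussian tensor whose mean depends only on $y$. Moreover, the regression formula in Appendix B.1 and the moment approximation after (B.13) give

$$KR_{d-1}^2\le c'\,\|\sqrt K\hat T\|^2+o_{\mathbb P}(1)$$

for a constant $c'$. A nondegenerate Gaussian law gives positive mass to every ball around zero, and the critical value of the test has a positive limit. So there is a positive measurable function $c_*$ with $\mathbb P\{1-\pi_1\ge c_*(y_1)\}\to1$.

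Given $\epsilon>0$, choose $c_0>0$ with $\mathbb P\{c_*(y_1)<c_0\}\le\epsilon$. By Markov's inequality, at least half of the indices $k$ satisfy $1-\pi_k\ge c_0$ with probability at least $1-2\epsilon-o(1)$. By (B.16), the average weight is bounded away from zero in probability. Dividing (B.15) by it gives $\hat d\to d$ in probability. ∎
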